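\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{conj}{Conjecture}
\newtheorem{rem}{Remark}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\kb}[2]{\vert #1\rangle\langle #2\vert}
\newcommand{\bk}[2]{\langle #1\vert #2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathrm{c}}

\begin{document}

\title{The private capacity needs unbounded block length\\ near the identity and near degradable qubit channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The private classical capacity of a degradable channel equals its single-letter private information, and continuity bounds show that the two remain close for approximately degradable channels. For the quantum capacity of low-noise channels, the corresponding gap was recently shown to vanish. We prove that this fails for the private capacity, even if one channel use is replaced by any fixed number of uses. For the qubit depolarizing channel with sufficiently small error probability $p>0$, the $n$-letter private information exceeds the $n$-letter coherent information by $p^{\Theta(1/(np))}$ for all $n\le\log(1/p)/\log\log(1/p)$. Hence its private information is strictly superadditive, and any block length attaining the capacity must diverge as $p\to0$. The same holds at short times for qubit Lindblad semigroups with at least two independent traceless jump operators, and in any fixed dimension for semigroups with a positive definite Kossakowski matrix. We then mix a generic degradable qubit channel with white noise of weight $s\to0$. For every fixed $n$, the private capacity exceeds the $n$-letter private information by $s^{1+o(1)}$. These channels are $O(s)$--degradable, so the exponent in the private capacity bounds of Sutter et al.\ and of Jabbour and Datta is optimal.
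\end{abstract}

\section{Introduction}
\label{sec:intro}

The private classical capacity $P(\Phi)$ measures how much classical information a quantum channel $\Phi$ can carry while keeping it secret from the environment. Like the quantum capacity $Q(\Phi)$, it is given by a regularized formula~\cite{Devetak,CWY}. If $P^{(1)}$ and $Q^{(1)}$ denote the channel private information and the channel coherent information (see Section~\ref{sec:prelims}), and
\begin{equation}
P^{(n)}(\Phi)\coloneqq\tfrac1nP^{(1)}(\Phi^{\otimes n}),\qquad Q^{(n)}(\Phi)\coloneqq\tfrac1nQ^{(1)}(\Phi^{\otimes n}),
\end{equation}
then $P=\sup_nP^{(n)}$ and $Q=\sup_nQ^{(n)}$. We call $n$ the \emph{block length}. For degradable channels, both suprema are attained at $n=1$~\cite{DevetakShor,Smith}. Realistic noise is seldom exactly degradable, which raises the following question: \emph{If a channel is almost degradable, or almost noiseless, how much can be gained from a larger block length?} The standard upper bound on the gain is as follows.

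\begin{theo}[Sutter et al.~{\cite[Theorem 7(iii)]{Sutter}}]\label{th:sutter}
Suppose that $\Phi$ is $\eps$--degradable with $\eps\le1$, i.e., $\|\Phi^\cc-\Lambda\circ\Phi\|_\diamond\le\eps$ for some channel $\Lambda$. If its complementary channel $\Phi^\cc$ has output dimension $d_E\ge2$, then
\begin{equation}\label{eq:sutter}
P(\Phi)\le P^{(1)}(\Phi)+\frac\eps2\log(d_E-1)+h(\eps/2)+3\eps\log d_E+3g(\eps/2),
\end{equation}
where $h$ is the binary entropy and $g(x)\coloneqq(1+x)\log(1+x)-x\log x$.
\end{theo}

Jabbour and Datta~\cite{JD} sharpened~\eqref{eq:sutter}, and its analogue for $Q$, for $(\eps,\nu)$--degradable channels. These are the channels for which $\Phi^\cc-\Lambda\circ\Phi$ also has cb-norm at most $\nu$. In fixed dimension, their error term is again of order $\eps\log(1/\eps)$. For channels at distance $p$ from the identity, Leditzky, Leung and Smith~\cite{LLS} used approximate degradability to determine both capacities to leading order. Their error term is $O(p^2\log(1/p))$ for the qubit depolarizing channel
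\begin{equation}
\mathcal E_p(\rho)\coloneqq(1-p)\rho+\frac p3(X\rho X+Y\rho Y+Z\rho Z).
\end{equation}
Improving these low-noise estimates is among the open problems of~\cite{JD}. For the quantum capacity, it has since been found that no error term is needed.

\begin{theo}[{\cite[Theorem 1]{LowQ1}}]\label{th:hashing}
For $0\le p\le0.0444$ and every $n$, one has $Q^{(n)}(\mathcal E_p)=Q(\mathcal E_p)=1-h(p)-p\log3$.
\end{theo}

More generally, $Q=Q^{(1)}$ throughout a neighbourhood of the identity channel in each fixed dimension~\cite{LowQ1,LowQ2}. Additivity near the identity has also been obtained for the classical capacity~\cite{LowC}. One might therefore expect the same of the private capacity, or at least that some fixed block length suffices.

In this paper we show that no fixed block length suffices. For a large class of channels with small noise level $p$, including $\mathcal E_p$, we prove that
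\begin{equation}
P^{(n)}-Q^{(n)}=p^{\Theta(1/(np))}\qquad\text{for }1\le n\le\frac{\log(1/p)}{\log\log(1/p)}
\end{equation}
(Theorem~\ref{th:low}). Within this range, multiplying the block length by a suitable constant therefore always increases the private information. The gain is smaller than any power of $p$. Near generic degradable qubit channels, however, the same inputs give a gain that is almost linear in the degradability parameter (Theorem~\ref{th:deg}). Thus the error term in~\eqref{eq:sutter}, and in its refinement in~\cite{JD}, is optimal up to a factor $\eps^{o(1)}$. It stays optimal if $P^{(1)}$ is replaced by $P^{(n)}$ for any fixed $n$.

Superadditivity of private information is known in other regimes. Block codes improve one-way key rates at high noise, close to the threshold~\cite{SRS,KernRenes}. The private capacity is not additive across different channels~\cite{LWZG}, and it can even be superactivated~\cite{ZhuWang,UHE}. The closest earlier result is due to Elkouss and Strelchuk~\cite{ES}. They showed that no block length works for all channels, using a specially designed family of growing dimension. Our results hold in dimension two, for standard noise models, and arbitrarily close to channels with a single-letter formula.

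We rely on two known ideas. The first is that the gap between private and coherent information is governed by the complementary channel~\cite{Watanabe,HL}. The second is that the logarithmic singularity of the entropy can make a coherent information positive~\cite{Siddhu,SinghDatta}. Leung and Watrous~\cite{LW} used it to prove $Q^{(1)}(\mathcal E_p^\cc)>0$. Our new ingredient is a pair of inputs on $n$ sites such that one is obtained from the other by a superposition of single errors, although the environment tells them apart unambiguously with probability of order $np$. Symmetric inputs annihilated by combinations of Kraus operators also appear, for a different purpose, in the study of capacity thresholds~\cite{Agarwal}.
\medskip

\noindent\textbf{Layout of the paper:} Section~\ref{sec:prelims} fixes notation and records the two known ideas in the form that we need. Section~\ref{sec:main} states the results. Section~\ref{sec:low} constructs the inputs, proves Theorem~\ref{th:low} and applies it to the depolarizing channel. Section~\ref{sec:deg} treats $(\eps,\nu)$--degradable channels and proves Theorem~\ref{th:deg}. Section~\ref{sec:open} describes what remains open, and the Appendix contains three auxiliary lemmas.

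\section{Mathematical preliminaries}
\label{sec:prelims}

\textbf{Channels.} All spaces are finite-dimensional and all logarithms are binary. A channel $\Psi:A\to B$ with Kraus operators $K_a$ has the isometry $V=\sum_aK_a\otimes\ket a:A\to BE$ and the complementary channel $\Psi^\cc(\omega)=\Tr_B(V\omega V^\dagger)$. We write $\omega_B\coloneqq\Psi(\omega)$ and $\omega_E\coloneqq\Psi^\cc(\omega)$, and we use the same letter for a unit vector and its projector. Entropic quantities do not depend on the choice of Kraus operators. If $K=\sum_az_aK_a$ and $\ket e=\sum_a\bar z_a\ket a$, then
\begin{equation}\label{eq:test}
\bra e\omega_E\ket e=\Tr(K\omega K^\dagger).
\end{equation}
The Choi matrix is $J(\Psi)\coloneqq\sum_{i,j}\Psi(\kb ij)\otimes\kb ij$. Its support is spanned by the vectorized Kraus operators.
\medskip

\noindent\textbf{Entropies.} We write $S(\rho)$ for the von Neumann entropy and $S(\rho\|\sigma)$ for the relative entropy. We use Pinsker's inequality in the form $S(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$. We also use the Audenaert--Fannes--Petz inequality~\cite{Audenaert}, by which two states in dimension $D$ at trace distance $T$ have entropies differing by at most $T\log D+h(T)$. The Holevo quantity of an ensemble $\{p_u,\sigma_u\}$ with average $\bar\sigma$ is
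\begin{equation}\label{eq:holevo}
\chi=S(\bar\sigma)-\sum_up_uS(\sigma_u)=\sum_up_uS(\sigma_u\|\bar\sigma)=\min_\sigma\sum_up_uS(\sigma_u\|\sigma).
\end{equation}

The coherent information is $I_\cc(\rho,\Psi)\coloneqq S(\rho_B)-S(\rho_E)=-I_\cc(\rho,\Psi^\cc)$. It vanishes on pure states, and its maximum over $\rho$ is $Q^{(1)}(\Psi)$. For an input ensemble $\{p_u,\rho_u\}$ with average $\bar\rho$, let $\chi_B$ and $\chi_E$ be the Holevo quantities of the two output ensembles. Then
\begin{equation}\label{eq:priv}
\chi_B-\chi_E=I_\cc(\bar\rho,\Psi)-\sum_up_uI_\cc(\rho_u,\Psi),
\end{equation}
and $P^{(1)}(\Psi)$ is the maximum of~\eqref{eq:priv} over ensembles. Product inputs show that $Q^{(m)}\ge Q^{(n)}$ when $n$ divides $m$, and that $Q^{(1)}(\Psi^{\otimes n})$ is non-decreasing in $n$.

The next lemma follows the arguments of~\cite{Watanabe,HL}.

\begin{lem}\label{lem:sandwich}
Let $\ell$ be the smallest eigenvalue of a state attaining $Q^{(1)}(\Psi)$. Then
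\begin{equation}
\ell\,Q^{(1)}(\Psi^\cc)\le P^{(1)}(\Psi)-Q^{(1)}(\Psi)\le Q^{(1)}(\Psi^\cc).
\end{equation}
\end{lem}
\begin{proof}
The upper bound is immediate from~\eqref{eq:priv}. For the lower bound, let $\bar\rho$ be the given state and let $\rho$ attain $Q^{(1)}(\Psi^\cc)$. Since $\bar\rho-\ell\rho\ge0$, there is an ensemble with average $\bar\rho$ that consists of $\rho$, with probability $\ell$, and of pure states. Apply~\eqref{eq:priv} to it.
\end{proof}

The following is a quantitative form of the singularity argument of~\cite{LW,Siddhu,SinghDatta}.

\begin{lem}\label{lem:sing}
Let $\psi,\phi$ be pure inputs of $\Psi$ and let $\Pi$ be a projector on $E$. Suppose that, for some $x>0$ and $\Gamma\ge1$,
\begin{equation}
\Tr(\Pi\psi_E)=0,\qquad\Tr(\Pi\phi_E)\ge x,\qquad\phi_B\le\Gamma\psi_B.
\end{equation}
Then $Q^{(1)}(\Psi^\cc)\ge\frac x2\,\Gamma^{-1/x}$.
\end{lem}
\begin{proof}
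Send $\phi$ with probability $q$ and $\psi$ otherwise. Taking $\sigma=\psi_B$ in~\eqref{eq:holevo} gives $\chi_B\le qS(\phi_B\|\psi_B)\le q\log\Gamma$. Put $y\coloneqq\Tr(\Pi\phi_E)$. Measuring $\Pi$ cannot increase the Holevo quantity, so
\begin{equation}
\chi_E\ge h(qy)-qh(y)=qy\log\frac1q+q(1-y)\log(1-y)-(1-qy)\log(1-qy)\ge qx\log\frac1q.
\end{equation}
The last step uses the convexity of $u\log u$ and the identity $1-qy=(1-q)+q(1-y)$. As both inputs are pure, \eqref{eq:priv} gives $Q^{(1)}(\Psi^\cc)\ge\chi_E-\chi_B$. Now take $q=\frac12\Gamma^{-1/x}$.
\end{proof}

\section{Main results on the private capacity}
\label{sec:main}

Let $\Phi$ be a channel with input and output space $\mathbb C^d$, and let $\lambda_0\ge\dots\ge\lambda_{d^2-1}$ be the eigenvalues of $J(\Phi)$. Choose Kraus operators with $\Tr(K_a^\dagger K_b)=\lambda_a\delta_{ab}$. The \emph{noise level} of $\Phi$ is $p\coloneqq1-\lambda_0/d$. The positive operator $\one-K_0^\dagger K_0$ has trace $dp$, so
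\begin{equation}\label{eq:K0}
K_0^\dagger K_0\ge(1-dp)\one.
\end{equation}
Some low-noise channels are degradable, so an assumption on the noise is necessary.

\begin{defi}\label{def:adm}
Let $\kappa\in(0,1]$. The channel $\Phi$ is \emph{$\kappa$--admissible} if $0<p<1/d$ and one of the following holds:
\begin{itemize}
\item[(a)] $\lambda_{d^2-1}\ge\kappa p$;
\item[(b)] $d=2$, $\lambda_2\ge\kappa p$ and $\lambda_3\ge p^{1/\kappa}$;
\item[(c)] $d=2$, $\lambda_2\ge\kappa p$, $\lambda_3=0$, and $K_0^{-1}\spn\{K_0,K_1,K_2\}$ is closed under multiplication.
\end{itemize}
\end{defi}

Define $n_*(p)\coloneqq\log(1/p)/\log\log(1/p)$.

\begin{theo}\label{th:low}
For every $d\ge2$ and $\kappa\in(0,1]$ there are constants $c,C,p_0>0$ and an integer $k_0$ such that every $\kappa$--admissible channel $\Phi$ on $\mathbb C^d$ with noise level $p\le p_0$ has the following properties.
\begin{itemize}
\item[(i)] For $1\le n\le n_*(p)$,
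\begin{equation}\label{eq:two-sided}
p^{C/(np)}\le P^{(n)}(\Phi)-Q^{(n)}(\Phi)\le Q^{(n)}(\Phi^\cc)\le p^{c/(np)}.
\end{equation}
\item[(ii)] For $1\le n\le n_*(p)/k_0$, we have $P^{(k_0n)}(\Phi)>P^{(n)}(\Phi)$ and
\begin{equation}\label{eq:gap}
P(\Phi)-P^{(n)}(\Phi)\ge\frac12\Big(\log\frac1p\Big)^{-2C/p}.
\end{equation}
\end{itemize}
\end{theo}
\noindent Theorem~\ref{th:low} is proved in Section~\ref{sec:proof-low}.

Definition~\ref{def:adm} is designed to cover Markovian noise. The \emph{Kossakowski matrix} of a Lindblad generator $\mathcal L$ is the compression of $J(\mathcal L)$ to the orthogonal complement of $\sum_i\ket{ii}$. Its rank is the number of linearly independent traceless jump operators.

\begin{prop}\label{prop:semigroup}
Let $\mathcal L$ be a Lindblad generator on $\mathbb C^d$. Suppose that its Kossakowski matrix is positive definite, or that $d=2$ and this matrix has rank at least two. Then there is a $\kappa$ such that $e^{t\mathcal L}$ is $\kappa$--admissible for all sufficiently small $t>0$, with noise level $\Theta(t)$.
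\end{prop}

\begin{rem}
For qubits, Proposition~\ref{prop:semigroup} covers depolarizing noise, independent bit and phase flips, amplitude damping at non-zero temperature, and amplitude damping combined with dephasing. Rank two cannot be replaced by rank one. Pure dephasing and pure amplitude damping each have one jump operator, and both are degradable at short times.
\end{rem}

We turn to perturbations of degradable channels. Up to unitaries at the input and output, every degradable channel from a qubit to a qubit has Kraus operators
\begin{equation}\label{eq:normal}
K_0=\begin{pmatrix}\cos\alpha&0\\0&\cos\beta\end{pmatrix},\qquad
K_1=\begin{pmatrix}0&\sin\beta\\\sin\alpha&0\end{pmatrix},
\end{equation}
with $0\le\alpha\le\beta\le\pi/4$~\cite{WPG,CRS}. The three edges of this triangle correspond to amplitude damping, dephasing, and channels of zero capacity. Our second theorem covers its whole interior.

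\begin{theo}\label{th:deg}
Let $\Phi_0$ be given by~\eqref{eq:normal} with $0<\alpha<\beta<\pi/4$. Let $\mathcal R$ be a qubit channel with $J(\mathcal R)>0$, for instance the completely depolarizing channel, and put $\Phi_s\coloneqq(1-s)\Phi_0+s\mathcal R$. Then, as $s\to0^+$:
\begin{itemize}
\item[(i)] $\Phi_s$ is $(\eps,\nu)$--degradable with $\eps=O(s)$ and $\nu=O(s)$;
\item[(ii)] for every fixed $n\ge1$,
\begin{equation}
P(\Phi_s)-P^{(n)}(\Phi_s)=s^{1+o(1)}.
\end{equation}
\end{itemize}
In particular, there are no $n$ and $\delta>0$ such that $P\le P^{(n)}+O\big((\eps+\nu)^{1+\delta}\big)$ for all $(\eps,\nu)$--degradable qubit channels.
\end{theo}
\noindent Theorem~\ref{th:deg} is proved in Section~\ref{sec:deg}. Neither proof uses Theorem~\ref{th:hashing}. Since $n_*(p)\to\infty$ as $p\to0$, and since the interior of the triangle is dense in it, the above results give the following.

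\begin{cor}
Let $\Phi_0$ be the identity channel on $\mathbb C^d$, $d\ge2$, or any degradable channel from a qubit to a qubit. For every $n$, every neighbourhood of $\Phi_0$ contains a channel $\Phi$ with $P(\Phi)>\max_{m\le n}P^{(m)}(\Phi)$.
\end{cor}

\section{Proofs for low-noise channels}
\label{sec:low}

\subsection{The input states}
\label{sec:inputs}

\noindent\textbf{Intuitive idea:} We want $\Gamma$ in Lemma~\ref{lem:sing} to be small and $x$ to be large. If $\phi$ is a superposition of single errors acting on $\psi$, then $\log\Gamma$ is of order $\log(1/p)$ as $p\to0$, whatever the number of sites. If a sum $H$ of single-site operators annihilates $\psi$, then~\eqref{eq:test} gives the environment a test, and $x$ is proportional to $p\|H\phi\|^2/n$. A single error shifts the eigenvalue of $H$ only slightly, so for a normal $H$ the vector $H\phi$ would be short. We take $H$ far from normal. A combination of eigenvectors with small eigenvalues can then have $\|H\phi\|$ of order $n$.
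\medskip

Fix integers $N\ge M\ge1$ and real numbers $\zeta>0$ and $\mu\ge0$. We use $M+1$ \emph{label sites}, numbered $0,\dots,M$, and $N$ \emph{data sites}. Choose an orthonormal pair $\ket0,\ket1$ for the label sites and a possibly different one for the data sites. On a data site, put
\begin{equation}
G\coloneqq\kb01+\zeta\kb11.
\end{equation}
On a label site, put
\begin{equation}
\ket w\coloneqq\ket1+\mu\ket0,\qquad F\coloneqq\kb w1,\qquad L\coloneqq\kb01.
\end{equation}
Both $F$ and $L$ annihilate $\ket0$, while $F\ket w=\ket w$ and $L\ket w=\ket0$.

Let $\ket{\Delta_k}$ be the Dicke state of the data sites, i.e., the normalized sum of all strings with $k$ ones. The sum $\hat G\coloneqq\sum_iG_i$ over the data sites satisfies
\begin{equation}\label{eq:dicke}
\hat G\ket{\Delta_k}=\zeta k\ket{\Delta_k}+\sqrt{k(N-k+1)}\,\ket{\Delta_{k-1}}.
\end{equation}
On $\spn\{\Delta_0,\dots,\Delta_M\}$ it is therefore triangular, with the distinct eigenvalues $0,\zeta,\dots,M\zeta$. Lagrange interpolation gives
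\begin{equation}\label{eq:lagrange}
\ket{\Delta_M}=\sum_{j=0}^M\ket{y_j},\qquad\hat G\ket{y_j}=\zeta j\ket{y_j},\qquad
\ket{y_j}\coloneqq\prod_{\substack{0\le k\le M\\k\ne j}}\frac{\hat G-\zeta k}{\zeta(j-k)}\ket{\Delta_M}.
\end{equation}
Let $\ket{w_j}$ be the product vector with $\ket w$ on label site $j$ and $\ket0$ on the other label sites. Define
\begin{equation}\label{eq:inputs}
\ket\xi\coloneqq\sum_{j=0}^M\ket{w_j}\otimes\ket{y_j},\qquad
\ket\phi\coloneqq\ket0^{\otimes(M+1)}\otimes\ket{\Delta_M},\qquad
H\coloneqq\hat G-\zeta\sum_{j=0}^MjF_j.
\end{equation}
In each term of $\xi$ the label cancels the eigenvalue of $\hat G$, and removing the label recombines the $y_j$. That is,
\begin{equation}\label{eq:key}
H\ket\xi=0,\qquad\sum_{j=0}^ML_j\ket\xi=\ket\phi.
\end{equation}
In particular $\xi\ne0$. Our two inputs are $\psi\coloneqq\xi/\|\xi\|$ and $\phi$.

\begin{lem}\label{lem:receiver}
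Suppose that the span of the Kraus operators of $\Phi$ is closed under right multiplication by $L$, and that every non-zero eigenvalue of $J(\Phi)$ is at least $\theta>0$. Then $\Phi-\theta\,\Phi(L\,\cdot\,L^\dagger)$ is completely positive, and the outputs of $\Phi^{\otimes(N+M+1)}$ satisfy
\begin{equation}\label{eq:receiver}
\phi_B\le\frac{(M+1)^2\|\xi\|^2}{\theta}\,\psi_B.
\end{equation}
\end{lem}
\begin{proof}
The Choi matrix of $\Phi(L\,\cdot\,L^\dagger)$ has trace $\Tr(LL^\dagger)=1$, and by assumption its support lies in that of $J(\Phi)$. It is therefore at most $J(\Phi)/\theta$, which is the first claim. By~\eqref{eq:key} and the Cauchy--Schwarz inequality,
\begin{equation}
\kb\phi\phi\le(M+1)\|\xi\|^2\sum_{j=0}^ML_j\kb\psi\psi L_j^\dagger.
\end{equation}
Apply the tensor power of $\Phi$ to both sides, and use the first claim at site $j$ in the $j$-th term.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}
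\label{sec:proof-low}

Throughout, $p$ is sufficiently small in terms of $d$ and $\kappa$, and $1\le n\le n_*(p)$. Then
\begin{equation}\label{eq:range}
ndp\le\tfrac12,\qquad n^n\le1/p,\qquad d^n=p^{-o(1)},
\end{equation}
uniformly in $n$. Steps A--C bound $Q^{(n)}(\Phi^\cc)$ from below, Step~D proves part~(i), and Step~E deduces part~(ii).
\medskip

\noindent\textbf{Step A:} We first choose the orthonormal pairs. The operator $K_0$ is invertible by~\eqref{eq:K0}. Put
\begin{equation}
\mathcal T\coloneqq K_0^{-1}\spn\{K_a:\lambda_a\ge\kappa p\},\qquad\theta\coloneqq\kappa p^{1/\kappa}.
\end{equation}
The space $\mathcal T$ contains $\one$, and every non-zero $\lambda_a$ is at least $\theta$. We claim that, for any $\zeta>0$, the pairs can be chosen so that $G\in\mathcal T$ on the data sites, $\kb11\in\mathcal T$ on the label sites, and Lemma~\ref{lem:receiver} applies.

In case~(a), both $\mathcal T$ and the Kraus span consist of all matrices, so any pair works. In case~(b), the Kraus span consists of all matrices, and Lemma~\ref{lem:subspace} in the Appendix provides the two pairs. In case~(c), $\mathcal T$ is a proper unital subalgebra of the $2\times2$ matrices, so it has an invariant line by Burnside's theorem. Being three-dimensional, it is the algebra of upper triangular matrices in some orthonormal basis. We use this basis on all sites. Then $G,\kb11,L\in\mathcal T$, and the Kraus span $K_0\mathcal T$ is closed under right multiplication by $L$.
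\medskip

\noindent\textbf{Step B:} We now construct the test for the environment. Consider $m\le n$ sites and an operator $H=\sum_{i=1}^mH_i$, where $H_i\in\mathcal T$ acts on site $i$ and $\|H_i\|_\infty\le2$. Let $\psi,\phi$ be unit vectors with $H\psi=0$ and $H\phi\ne0$. We claim that there is a projector $\Pi$ on the environment of $\Phi^{\otimes m}$ with
\begin{equation}\label{eq:x}
\Tr(\Pi\psi_E)=0,\qquad\Tr(\Pi\phi_E)\ge\frac{\kappa p}{16dm}\|H\phi\|^2.
\end{equation}
Write $K_0H_i=\sum_az_{ia}K_a$, where the sum runs over those $a$ with $\lambda_a\ge\kappa p$. By orthogonality of the Kraus operators, $\sum_a|z_{ia}|^2\lambda_a=\|K_0H_i\|_2^2\le4\lambda_0\le4d$. Hence $|z_{i0}|\le2$ and $\sum_{a\ge1}|z_{ia}|^2\le4d/(\kappa p)$. Now
\begin{equation}
K_0^{\otimes m}H=\Big(\sum_iz_{i0}\Big)K_0^{\otimes m}+\sum_i\sum_{a\ge1}z_{ia}\,K_0^{\otimes(i-1)}\otimes K_a\otimes K_0^{\otimes(m-i)}
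\end{equation}
is a combination of distinct Kraus operators of $\Phi^{\otimes m}$. The corresponding vector $e$ in~\eqref{eq:test} satisfies
\begin{equation}
\|e\|^2\le4m^2+\frac{4dm}{\kappa p}\le\frac{8dm}{\kappa p}.
\end{equation}
Let $\Pi$ project onto $e$. By~\eqref{eq:test}, $\Tr(\Pi\psi_E)=0$ and $\Tr(\Pi\phi_E)=\|K_0^{\otimes m}H\phi\|^2/\|e\|^2$. The claim follows from~\eqref{eq:K0}, because $(1-dp)^m\ge\frac12$.
\medskip

\noindent\textbf{Step C:} Suppose first that $n\ge4$. Use the inputs of Section~\ref{sec:inputs} with
\begin{equation}
M=\lfloor(n-1)/3\rfloor\ge n/6,\qquad N=2M,\qquad\zeta=1/M,\qquad\mu=0.
\end{equation}
They occupy $m=3M+1\le n$ sites. By Step~A, the operator $H$ of~\eqref{eq:inputs} satisfies the assumptions of Step~B. By~\eqref{eq:dicke}, $\|H\phi\|^2=1+M(M+1)$. The lower bound in~\eqref{eq:x} is thus at least $\kappa pM/(48d)$, and hence at least
\begin{equation}\label{eq:xvalue}
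x\coloneqq\frac{\kappa np}{288d}.
\end{equation}

On $\spn\{\Delta_0,\dots,\Delta_M\}$, each operator $\hat G-\zeta k$ in~\eqref{eq:lagrange} is the sum of a weighted shift of norm at most $M+1$ and a diagonal matrix of norm at most $1$. Each denominator has modulus at least $1/M$. Therefore $\|y_j\|\le(M(M+2))^M\le(M+1)^{2M}$. The vectors $w_j$ are orthonormal, so $\|\xi\|^2\le(M+1)^{4M+1}$. By~\eqref{eq:range}, the constant in~\eqref{eq:receiver} is at most
\begin{equation}\label{eq:Gvalue}
(M+1)^{4M+3}/\theta\le n^{2n}/\theta\le p^{-3-1/\kappa}\eqqcolon\Gamma.
\end{equation}

If $n\le3$, use a single label site instead, with $\psi=\ket1$, $\phi=L\psi=\ket0$ and $H=\one-\kb11$. Step~B gives $\Tr(\Pi\phi_E)\ge\kappa p/(16d)\ge x$. The first claim of Lemma~\ref{lem:receiver} gives $\phi_B\le\psi_B/\theta\le\Gamma\psi_B$.

In both cases Lemma~\ref{lem:sing} applies with the values~\eqref{eq:xvalue} and~\eqref{eq:Gvalue}. It yields
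\begin{equation}\label{eq:lowerQc}
Q^{(n)}(\Phi^\cc)\ge\frac{\kappa p}{576d}\,p^{C_1/(np)},\qquad C_1\coloneqq\frac{288d}\kappa\Big(3+\frac1\kappa\Big).
\end{equation}

\noindent\textbf{Step D:} Put $D\coloneqq d^n$ and $\eta\coloneqq ndp$. The channel $\Phi^{\otimes n}$ has at most $D^2$ Kraus operators, and $K=K_0^{\otimes n}$ satisfies $K^\dagger K\ge(1-\eta)\one$. Moreover, $\eta\log(D/\eta)=p^{1-o(1)}$ and $10\eta\le\sqrt p$. Lemma~\ref{lem:dominant}(ii) in the Appendix therefore gives
\begin{equation}
Q^{(n)}(\Phi^\cc)\le(10\eta)^{1/(6\eta)}\le p^{1/(12dnp)}.
\end{equation}
Together with Lemma~\ref{lem:sandwich}, this proves the last two inequalities of~\eqref{eq:two-sided}, with $c=1/(12d)$.

Let $\bar\rho$ attain $Q^{(1)}(\Phi^{\otimes n})$. Applying Lemma~\ref{lem:dominant}(i) to $\bar\rho$ and to $\one/D$, we find $S(\bar\rho\|\one/D)=\log D-S(\bar\rho)\le p^{1-o(1)}$. By Pinsker's inequality and~\eqref{eq:range},
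\begin{equation}
\|\bar\rho-\one/D\|_1\le p^{1/2-o(1)}\le\frac1{2D}.
\end{equation}
The smallest eigenvalue of $\bar\rho$ is thus at least $1/(2D)$. Lemma~\ref{lem:sandwich} and~\eqref{eq:lowerQc} give
\begin{equation}
P^{(n)}(\Phi)-Q^{(n)}(\Phi)\ge\frac{\kappa p}{1152\,dD}\,p^{C_1/(np)}\ge p^{2+C_1/(np)}.
\end{equation}
Since $np\le1$, part~(i) holds with $C=C_1+2$.
\medskip

\noindent\textbf{Step E:} Put $k_0\coloneqq\lceil2C/c\rceil$. Let $m$ be a multiple of $n$ with $k_0n\le m\le n_*(p)$, and put $y\coloneqq p^{C/(mp)}\le\frac12$. Then $p^{c/(np)}\le y^2$, so part~(i) gives
\begin{equation}
P^{(m)}(\Phi)\ge Q^{(m)}(\Phi)+y\ge Q^{(n)}(\Phi)+y\ge P^{(n)}(\Phi)+y-y^2\ge P^{(n)}(\Phi)+\frac y2.
\end{equation}
Taking $m=k_0n$ proves the first claim of~(ii). For the second, take the largest possible $m$, which is at least $n_*(p)/2$. Since $p^{1/n_*(p)}=1/\log(1/p)$, we obtain~\eqref{eq:gap}. \qed

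\subsection{Proof of Proposition~\ref{prop:semigroup}}

We have $J(e^{t\mathcal L})=J(\mathrm{id})+tJ(\mathcal L)+O(t^2)$, and the range of $J(\mathrm{id})$ is spanned by $\sum_i\ket{ii}$. By first-order perturbation theory, $\lambda_a=t\mu_a+O(t^2)$ for $a\ge1$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the Kossakowski matrix. Hence $dp=\sum_{a\ge1}\lambda_a=\Theta(t)$. If all $\mu_a$ are positive, condition~(a) holds.

Suppose now that $d=2$ and $\mu_2>0$, so that $\lambda_2=\Theta(p)$. The function $t\mapsto\det J(e^{t\mathcal L})$ is analytic. If it is not identically zero, then $\lambda_3\ge\frac18\det J(e^{t\mathcal L})$ exceeds a fixed power of $p$ for small $t>0$, and condition~(b) holds.

Otherwise, the Kraus span $\mathcal V_t$ of $e^{t\mathcal L}$ has dimension three for all small $t>0$. By the semigroup property, $\mathcal V_t\mathcal V_t\subseteq\mathcal V_{2t}$. Let $K_0$ be the leading Kraus operator at time $t$, which is invertible. Comparing dimensions gives $\mathcal V_{2t}=K_0\mathcal V_t=\mathcal V_tK_0$. Consequently $\mathcal T\coloneqq K_0^{-1}\mathcal V_t=\mathcal V_tK_0^{-1}$, and $\mathcal T\mathcal T\subseteq K_0^{-1}\mathcal V_{2t}K_0^{-1}=\mathcal T$. This is condition~(c). \qed

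\subsection{An application: the qubit depolarizing channel}

The Choi matrix of $\mathcal E_p$ has the eigenvalue $2(1-p)$ once and the eigenvalue $2p/3$ three times. For $0<p<1/2$, the channel is therefore $\frac23$--admissible with noise level $p$. By Theorem~\ref{th:low}, there is a fixed $k_0$ such that, for every sufficiently small $p>0$,
\begin{equation}
P^{(1)}(\mathcal E_p^{\otimes k_0})>k_0P^{(1)}(\mathcal E_p),
\end{equation}
and no block length up to $n_*(p)/k_0$ attains the private capacity. Combining~\eqref{eq:gap} with the upper bound of~\cite{LLS} gives
\begin{equation}\label{eq:depol}
\frac12\Big(\log\frac1p\Big)^{-2C/p}\le P(\mathcal E_p)-\big[1-h(p)-p\log3\big]\le O\big(p^2\log(1/p)\big).
\end{equation}
By~\eqref{eq:two-sided}, the best single-letter ensemble exceeds $Q^{(1)}(\mathcal E_p)$ by only $p^{\Theta(1/p)}$. This is smaller than every fixed power of the left-hand side of~\eqref{eq:depol} as $p\to0$.

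\begin{rem}
For $p\le0.0444$, the middle term of~\eqref{eq:depol} equals $Q(\mathcal E_p^\cc)$. Indeed, conjugate an optimal input of $(\mathcal E_p^\cc)^{\otimes n}$ by a uniformly random Pauli operator. The resulting ensemble has a maximally mixed average, so~\eqref{eq:priv} gives $P^{(n)}(\mathcal E_p)\ge1-h(p)-p\log3+Q^{(n)}(\mathcal E_p^\cc)$. Lemma~\ref{lem:sandwich} and Theorem~\ref{th:hashing} give the reverse inequality.
\end{rem}

\section{\texorpdfstring{$(\eps,\nu)$--degradable channels: proof of Theorem~\ref{th:deg}}{(epsilon,nu)-degradable channels}}
\label{sec:deg}

\noindent\textbf{Intuitive idea:} One error caused by $\mathcal R$ costs a factor $\Gamma=O(1/s)$, so Lemma~\ref{lem:sing} yields a gain of order $s^{1/x}$. With the inputs of Section~\ref{sec:inputs}, the environment of $\Phi_0$ achieves $x$ arbitrarily close to $1$ on long blocks (Step~E). On a block of fixed length, the degrading channel is a strict contraction, and this keeps the exponent above $1$ (Steps C and D). Steps A and B describe $\Phi_0$ and prove part~(i). Constants may depend on $\Phi_0$, $\mathcal R$ and the block lengths, but not on $s$.
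\medskip

\noindent\textbf{Step A:} Define unit vectors by
\begin{equation}
a_\pm\propto\big(\sqrt{\sin2\beta},\pm\sqrt{\sin2\alpha}\big),\quad
b_\pm\propto\big(\sqrt{\tan\beta},\pm\sqrt{\tan\alpha}\big),\quad
e_\pm\propto\big(1,\pm\sqrt{\tan\alpha\tan\beta}\big),
\end{equation}
with positive normalizing factors. One checks that $K_0a_\pm$ is a positive multiple of $b_\pm$ and that $K_1a_\pm=\pm\sqrt{\tan\alpha\tan\beta}\,K_0a_\pm$. The isometry of $\Phi_0$ therefore satisfies
\begin{equation}\label{eq:product}
V\ket{a_\pm}=\ket{b_\pm}\otimes\ket{e_\pm}.
\end{equation}
Write $r_A\coloneqq\bk{a_+}{a_-}$, and define $r_B$ and $r_E$ likewise. Then $r_A=r_Br_E$. Since $0<\tan\alpha\tan\beta<\tan\alpha/\tan\beta<1$, we have $0<r_B<r_E<1$.

Choose unit vectors $f_\pm\in\mathbb C^2$ with $\bk{f_+}{f_-}=r_B/r_E$. Then $W:\ket{b_\pm}\mapsto\ket{e_\pm}\otimes\ket{f_\pm}$ is an isometry. Tracing out its second factor gives a channel $\Lambda$ with $\Lambda\circ\Phi_0=\Phi_0^\cc$. For $u,v\in\{+,-\}$,
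\begin{equation}\label{eq:inj}
\Phi_0(\kb{a_u}{a_v})=\bk{e_v}{e_u}\,\kb{b_u}{b_v},\qquad
\Lambda^\cc(\kb{b_u}{b_v})=\bk{e_v}{e_u}\,\kb{f_u}{f_v}.
\end{equation}
Both maps send a basis of the $2\times2$ matrices to a basis. Hence they and their tensor powers are injective.
\medskip

\noindent\textbf{Step B:} We prove~(i) by adjusting $\Lambda$ so that it reproduces the terms of order $\sqrt s$ in the complementary channel. The same idea is used near the identity in~\cite{LLS}. Let $R_k$ be Kraus operators of $\mathcal R$. Represent $\Phi_s$ by the Kraus operators $\sqrt{1-s}\,K_0$, $\sqrt{1-s}\,K_1$ and $\sqrt s\,R_k$. Its environment is then $E\oplus E'$, where $E'$ has the basis $\{\ket k\}$, and
\begin{equation}\label{eq:comp-s}
\Phi_s^\cc(\kb{a_u}{a_v})=\bk{b_v}{b_u}\kb{e_u}{e_v}+\sqrt s\sum_k\Big(\bra{b_v}R_k\ket{a_u}\,\kb k{e_v}+\bra{a_v}R_k^\dagger\ket{b_u}\,\kb{e_u}k\Big)+O(s).
\end{equation}
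Since $\{b_\pm\}$ and $\{f_\pm\}$ are bases and $r_E\ne0$, there are operators $X_k$ such that
\begin{equation}\label{eq:Xk}
\bk{e_v}{e_u}\,\bra{f_v}X_k\ket{b_u}=\bra{b_v}R_k\ket{a_u}\qquad\text{for all }u,v.
\end{equation}
The operator
\begin{equation}
W_s\coloneqq\Big(W+\sqrt s\sum_k\ket k\otimes X_k\Big)\Big(\one+s\sum_kX_k^\dagger X_k\Big)^{-1/2}
\end{equation}
is an isometry from $B$ to $(E\oplus E')\otimes\mathbb C^2$. Tracing out $\mathbb C^2$ gives a channel $\Lambda_s$ with
\begin{equation}\label{eq:Ls}
\Lambda_s(\kb{b_u}{b_v})=\bk{f_v}{f_u}\kb{e_u}{e_v}+\sqrt s\sum_k\Big(\bra{f_v}X_k\ket{b_u}\,\kb k{e_v}+\bra{b_v}X_k^\dagger\ket{f_u}\,\kb{e_u}k\Big)+O(s).
\end{equation}
Multiply~\eqref{eq:Ls} by $\bk{e_v}{e_u}$. By~\eqref{eq:Xk} and its complex conjugate, the result agrees with~\eqref{eq:comp-s} up to $O(s)$. As $\Phi_s=\Phi_0+O(s)$, equation~\eqref{eq:inj} shows that $\Lambda_s\circ\Phi_s-\Phi_s^\cc=O(s)$. A minimal complementary channel, as used in~\cite{JD}, is obtained from $\Phi_s^\cc$ by applying a further channel, and we apply this channel after $\Lambda_s$ as well. All dimensions are bounded, so the estimate holds in both the diamond norm and the cb-norm. This proves~(i).
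\medskip

\noindent\textbf{Step C:} Fix any block length $n$. Let $\vartheta_n$ be the trace norm contraction coefficient of $\Lambda^{\otimes n}$, that is, the largest trace distance between two of its outputs. If $\vartheta_n=1$, then two unit vectors $\psi,\phi$ have orthogonal outputs. This forces $(\Lambda^\cc)^{\otimes n}(\kb\psi\phi)=0$, contrary to injectivity. Hence $\vartheta_n<1$.

Hirche and Tomamichel~\cite{HT}, building on Frenkel's integral formula~\cite{Frenkel}, showed that a channel $\mathcal N$ with trace norm contraction coefficient $\vartheta$ satisfies $S(\mathcal N(\rho)\|\mathcal N(\sigma))\le\vartheta S(\rho\|\sigma)$ for all states. By~\eqref{eq:holevo}, every input ensemble of $\Phi_0^{\otimes n}$ thus satisfies
\begin{equation}\label{eq:sdpi}
\chi_E\le\vartheta_n\chi_B.
\end{equation}

By~\eqref{eq:priv}, \eqref{eq:sdpi} and injectivity, $I_\cc(\cdot,\Phi_0^{\otimes n})$ is strictly concave, so it has a unique maximizer. For $n=1$, strict concavity makes $I_\cc$ positive on mixed states, so the maximizer is a mixed qubit state and has full rank. By additivity for degradable channels~\cite{DevetakShor}, its $n$-th tensor power is the maximizer for $\Phi_0^{\otimes n}$. By continuity and compactness, the maximizers of $I_\cc(\cdot,\Phi_s^{\otimes n})$ converge to this full-rank state as $s\to0$. Lemma~\ref{lem:sandwich} therefore gives a constant $\ell_n>0$ such that, for small $s$,
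\begin{equation}\label{eq:sandwich-s}
\ell_nQ^{(n)}(\Phi_s^\cc)\le P^{(n)}(\Phi_s)-Q^{(n)}(\Phi_s)\le Q^{(n)}(\Phi_s^\cc).
\end{equation}

\noindent\textbf{Step D:} We show that there is a $\delta_n>0$ such that, for small $s$,
\begin{equation}\label{eq:fixed}
Q^{(n)}(\Phi_s^\cc)\le s^{1+\delta_n}.
\end{equation}
Let $\rho=(1-q)\psi+q\sum_i\pi_i\phi_i$ be the spectral decomposition of a mixed state on $n$ qubits, where $1-q\ge2^{-n}$ is the largest eigenvalue. Put $\tau\coloneqq\sum_i\pi_i\phi_i$. For $r\in[0,1]$, consider the ensemble that assigns probability $1-r$ to $\psi$ and $r\pi_i$ to $\phi_i$. Let $\chi_B(r)$ and $\chi_E(r)$ be its Holevo quantities under $\Phi_s^{\otimes n}$. By~\eqref{eq:priv}, we must bound $\chi_E(q)-\chi_B(q)$ uniformly in $\rho$.

The entropy of the environment equals that of the output together with a system purifying the input. Since $\|\Phi_s^{\otimes n}-\Phi_0^{\otimes n}\|_\diamond\le2ns$, all output and environment entropies differ from their values at $s=0$ by $O(s\log(1/s))$. So~\eqref{eq:sdpi} gives
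\begin{equation}\label{eq:sdpi-s}
\chi_E(r)\le\vartheta_n\chi_B(r)+O(s\log(1/s)).
\end{equation}
For $r\le1-2^{-n}$, convexity of the relative entropy and Pinsker's inequality give
\begin{equation}\label{eq:chiB}
\chi_B(r)\ge rS\big(\tau_B\,\|\,(1-r)\psi_B+r\tau_B\big)\ge\frac r2(1-r)^2\|\tau_B-\psi_B\|_1^2\ge c_nr
\end{equation}
with $c_n>0$. Here we used that $\|\tau-\psi\|_1=2$ and that $\Phi_s^{\otimes n}$ has a uniformly bounded inverse for small $s$.

Fix $\vartheta\in(\vartheta_n,1)$ and put $r_0\coloneqq s\log^2(1/s)$. For small $s$, \eqref{eq:sdpi-s} and~\eqref{eq:chiB} imply that $\chi_E(r)\le\vartheta\chi_B(r)$ for all $r\in[r_0,1-2^{-n}]$. There are three cases.

$(i)$ If $q\ge r_0$, then $\chi_E(q)\le\chi_B(q)$.

$(ii)$ If $r_0^{1/\vartheta}\le q<r_0$, then the two parts of Lemma~\ref{lem:scaling} in the Appendix give
\begin{equation}
\frac{\chi_E(q)}q\le\frac{\log(1/q)}{\log(1/r_0)}\,\frac{\chi_E(r_0)}{r_0}\le\frac1\vartheta\,\frac{\chi_E(r_0)}{r_0}\le\frac{\chi_B(r_0)}{r_0}\le\frac{\chi_B(q)}q.
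\end{equation}

$(iii)$ If $q<r_0^{1/\vartheta}$, then $\chi_E(q)\le S(\rho)\le h(q)+nq\le s^{1/\vartheta-o(1)}$.

\noindent This proves~\eqref{eq:fixed} for any $\delta_n\in(0,1/\vartheta-1)$.
\medskip

\noindent\textbf{Step E:} We show that for every $\delta>0$ there is an $m_0$ such that, for each fixed $m\ge m_0$,
\begin{equation}\label{eq:long}
Q^{(m)}(\Phi_s^\cc)=\Omega(s^{1+\delta}).
\end{equation}
Write $\bar r\coloneqq\sqrt{1-r^2}$. Choose a new orthonormal basis of $A$ in which $a_+=\ket0$ and $a_-=r_A\ket0+\bar r_A\ket1$, and do the same for $B$ and $E$. Then~\eqref{eq:product} becomes
\begin{equation}\label{eq:Vnew}
V\ket0=\ket0\ket0,\qquad V\ket1=\gamma\ket0\ket1+\sqrt{1-\gamma^2}\,\ket1\ket{e_-},\qquad\gamma\coloneqq r_B\bar r_E/\bar r_A>0.
\end{equation}
Use the inputs of Section~\ref{sec:inputs} with this basis on all sites, with $\zeta=\bar r_A/r_A$ and $\mu=1/\zeta$. Put $m_0\coloneqq N+M+1$. Then $\zeta F=G$, so $H$ is a linear combination of copies of $G$. Moreover, $Ga_+=0$ and $Ga_-=\zeta a_-$. On $E$, define
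\begin{equation}
\tilde G\coloneqq\zeta'\kb01+\zeta\kb11,\qquad\zeta'\coloneqq\zeta r_E/\bar r_E>0.
\end{equation}
It satisfies $\tilde Ge_+=0$ and $\tilde Ge_-=\zeta e_-$, so~\eqref{eq:product} gives $VG=(\one\otimes\tilde G)V$. Let $\tilde H$ be obtained from $H$ by replacing each $G$ with $\tilde G$. Then $(\one\otimes\tilde H)V^{\otimes m_0}\psi=V^{\otimes m_0}H\psi=0$. If $\Pi$ is the projector onto the range of $\tilde H^\dagger$, it follows that $\Tr(\Pi\psi_E)=0$ for the channel $\Phi_0^{\otimes m_0}$.

To describe $\phi_E$, measure all output qubits in the new basis. By~\eqref{eq:Vnew}, the outcome is $1$ exactly on some set $T$ of at most $M$ data sites. The number $k\coloneqq M-|T|$ is zero with probability $(1-\gamma^2)^M$. Given $T$, the environment is in the state
\begin{equation}
\ket{\Xi_k}\coloneqq\ket0^{\otimes(M+1)}\otimes\ket{e_-}^{\otimes T}\otimes\ket{\Delta'_k},
\end{equation}
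where $\Delta'_k$ is the Dicke state with $k$ ones on the $N-M+k$ data sites outside $T$. Suppose that $k\ge1$, and define $\Xi_{k-1}$ with the same set $T$. By the adjoint of~\eqref{eq:dicke},
\begin{equation}
\tilde H^\dagger\ket{\Xi_{k-1}}=\zeta'\sqrt{k(N-M+1)}\,\ket{\Xi_k}+\ket{\Theta}.
\end{equation}
The remainder $\Theta$ consists of $\zeta(k-1)\Xi_{k-1}$ and of the terms of $\tilde H^\dagger$ acting on $T$ or on the label sites. Hence $\|\Theta\|\le\zeta M+(M+M^2)\|\tilde G\|_\infty\eqqcolon C_M$, which does not depend on $N$. Applying $\one-\Pi$ gives $\|(\one-\Pi)\Xi_k\|\le C_M/(\zeta'\sqrt{N-M+1})$. Averaging over $T$, we obtain
\begin{equation}
x_0\coloneqq\Tr(\Pi\phi_E)\ge1-(1-\gamma^2)^M-\frac{C_M^2}{\zeta'^2(N-M+1)}.
\end{equation}
Choose first $M$ and then $N$ so large that $x_0>1/(1+\delta)$.

Now let $s>0$. The compression of $(\Phi_s^\cc)^{\otimes m_0}$ to $E^{\otimes m_0}$ is $(1-s)^{m_0}(\Phi_0^\cc)^{\otimes m_0}$. The same projector $\Pi$ thus has probability zero on input $\psi$. On input $\phi$ it has probability $(1-s)^{m_0}x_0$, which exceeds $1/(1+\delta)$ for small $s$. Since $J(\Phi_s)\ge sJ(\mathcal R)>0$, Lemma~\ref{lem:receiver} gives $\phi_B\le\Gamma\psi_B$ with $\Gamma=O(1/s)$. Lemma~\ref{lem:sing}, with $x=1/(1+\delta)$, proves~\eqref{eq:long}.
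\medskip

\noindent\textbf{Step F:} Fix $n$ and any $\delta\in(0,\delta_n)$. Let $m\ge m_0$ be a multiple of $n$. By~\eqref{eq:sandwich-s}, \eqref{eq:fixed} and~\eqref{eq:long},
\begin{equation}
P(\Phi_s)\ge P^{(m)}(\Phi_s)\ge Q^{(n)}(\Phi_s)+\Omega(s^{1+\delta})\ge P^{(n)}(\Phi_s)-s^{1+\delta_n}+\Omega(s^{1+\delta}).
\end{equation}
As $\delta$ is arbitrarily small, $P(\Phi_s)-P^{(n)}(\Phi_s)\ge s^{1+o(1)}$. Conversely, part~(i) and Theorem~\ref{th:sutter} give
\begin{equation}
P(\Phi_s)-P^{(n)}(\Phi_s)\le P(\Phi_s)-P^{(1)}(\Phi_s)=O(s\log(1/s)).
\end{equation}
This proves~(ii). \qed

\section{Open Problems}
\label{sec:open}

The two sides of~\eqref{eq:depol} are far apart, and we have not determined the private capacity of the depolarizing channel. Lemmas~\ref{lem:sandwich} and~\ref{lem:dominant} show that $P^{(n)}-Q^{(n)}$ is smaller than every power of $p$, uniformly for $n\le p^{-1/3}$. They do not control the regularized limit, for which we expect the following.

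\begin{conj}
For every $k$, $P(\mathcal E_p)=1-h(p)-p\log3+O(p^k)$ as $p\to0$.
\end{conj}

In both of our theorems the perturbation must shrink as the block length grows. We have therefore not exhibited a single channel whose private capacity is attained at no finite block length. It is natural to ask whether $\mathcal E_p$, for a fixed small $p$, is such a channel. We have also made no attempt to optimize $p_0$, and the value implicit in the proof is very small.

Finally, it remains to identify the factor $s^{o(1)}$ in Theorem~\ref{th:deg}. This would show whether these channels require the logarithm in the bounds of~\cite{Sutter,JD}.

\appendices
\section{Supplemental lemmas}

\begin{lem}\label{lem:subspace}
Let $\mathcal T$ be a space of $2\times2$ matrices of dimension at least three that contains $\one$. Then $\mathcal T$ contains an orthogonal projector of rank one. For each $\zeta>0$, it also contains $\kb01+\zeta\kb11$ for some orthonormal basis.
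\end{lem}
\begin{proof}
Write traceless matrices as $v\cdot\sigma$, where $v\in\mathbb C^3$ and $\sigma=(X,Y,Z)$. There is a non-zero $u\in\mathbb C^3$ such that $\mathcal T$ contains $v\cdot\sigma$ for all $v$ in the plane $\sum_iu_iv_i=0$. This plane contains a real unit vector $v$, orthogonal to the real and imaginary parts of $u$. Then $(\one+v\cdot\sigma)/2$ is the required projector.

The plane also contains a non-zero $v$ with $\sum_iv_i^2=0$. Its non-zero vectors form a connected set, so $|\sum_iv_i^2|/\|v\|^2$ takes every value in $[0,1]$. In a suitable orthonormal basis,
\begin{equation}
v\cdot\sigma=\begin{pmatrix}-z&b\\0&z\end{pmatrix},\qquad z^2=\sum_iv_i^2,\qquad2|z|^2+|b|^2=2\|v\|^2.
\end{equation}
We can therefore choose $v\ne0$ with $2|z|=\zeta|b|$. The matrix $\frac{\zeta}{2z}(v\cdot\sigma+z\one)$ lies in $\mathcal T$, and it has the required form after a change of the phase of $\ket0$.
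\end{proof}

\begin{lem}\label{lem:dominant}
Let $\Psi$ be a channel on $\mathbb C^D$, $D\ge2$, with at most $D^2$ Kraus operators. Suppose that one of them satisfies $K^\dagger K\ge(1-\eta)\one$, where $\eta\in(0,1)$ and $\eta\log(D/\eta)\le1/40$. Then:
\begin{itemize}
\item[(i)] $|I_\cc(\rho,\Psi)-S(\rho)|=O(\eta\log(D/\eta))$ for all $\rho$, with an absolute constant;
\item[(ii)] $Q^{(1)}(\Psi^\cc)\le(10\eta)^{1/(6\eta)}$.
\end{itemize}
\end{lem}
\begin{proof}
Note that $\eta\le1/40$. Write $K=U|K|$ with $U$ unitary, and let $e_0$ be the basis vector of $E$ corresponding to $K$. For every state $\omega$, the operator $\omega_B-K\omega K^\dagger$ is positive and has trace at most $\eta$. Also $\|\one-|K|\|_\infty\le\eta$. Hence
\begin{equation}\label{eq:near}
\|\omega_B-U\omega U^\dagger\|_1\le3\eta,\qquad\bra{e_0}\omega_E\ket{e_0}\ge1-\eta.
\end{equation}
The second bound gives $S(\omega_E)\le h(\eta)+2\eta\log D$. Part~(i) follows by applying the Audenaert--Fannes--Petz inequality to the first.

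For~(ii), write a mixed state as $\rho=(1-q)\psi+q\tau$. Here $\psi$ is an eigenvector for the largest eigenvalue and $\tau$ is a state orthogonal to it. Then $\Tr(\tau\rho)$ is at most the second largest eigenvalue of $\rho$, and hence at most $\min\{q,\frac12\}$. Non-negativity of $S(\psi_B\|\rho_B)$, Jensen's inequality and~\eqref{eq:near} give
\begin{align}
S(\rho_B)&\ge(1-q)S(\psi_B)-q\Tr(\tau_B\log\rho_B)\nonumber\\
&\ge(1-q)S(\psi_B)-q\log\Tr(\tau_B\rho_B)\nonumber\\
&\ge(1-q)S(\psi_B)-q\log\big(\min\{q,\tfrac12\}+6\eta\big).\label{eq:SB}
\end{align}

Let $e$ be a unit eigenvector for the largest eigenvalue of $\psi_E$. This eigenvalue is at least $1-\eta$, so $\psi_E\le\kb ee+\eta\one$. By~\eqref{eq:near}, $|\bk{e_0}e|^2\ge1-2\eta$, and so $\|\kb ee-\kb{e_0}{e_0}\|_\infty\le\sqrt{2\eta}$. It follows that
\begin{equation}
\Tr\big[(\one-\kb ee)\tau_E\big]=\big\|(\one-\kb ee)\tau_E^{1/2}\big\|_2^2\le\big(\sqrt\eta+\sqrt{2\eta}\big)^2\le6\eta.
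\end{equation}
Put $\delta\coloneqq\eta q/D^2$ and $\sigma\coloneqq\psi_E+\delta\one$. Then $\log\Tr\sigma\le2\eta q$ and $-\Tr(\psi_E\log\sigma)\le S(\psi_E)$. Moreover, $-\log\sigma\le2\eta\kb ee+\log(1/\delta)(\one-\kb ee)$. Therefore
\begin{equation}\label{eq:SE}
S(\rho_E)\le-\Tr(\rho_E\log\sigma)+\log\Tr\sigma\le(1-q)S(\psi_E)+q\Big(4\eta+6\eta\log\frac{D^2}{\eta q}\Big).
\end{equation}
As $S(\psi_B)=S(\psi_E)$, subtracting~\eqref{eq:SB} from~\eqref{eq:SE} yields
\begin{equation}
I_\cc(\rho,\Psi^\cc)\le q\Big[\log\big(\min\{q,\tfrac12\}+6\eta\big)+4\eta+6\eta\log\frac{D^2}{\eta q}\Big].
\end{equation}
If $q\ge\eta$, the bracket is at most $\log0.65+0.1+0.3<0$. If $q<\eta$, it is at most
\begin{equation}
\log(7\eta)+0.4+6\eta\log\frac1q\le6\eta\log\frac{q_0}q,\qquad q_0\coloneqq(10\eta)^{1/(6\eta)}.
\end{equation}
Since $q\log(q_0/q)\le q_0$ for all $q>0$ and $6\eta<1$, part~(ii) follows.
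\end{proof}

\begin{lem}\label{lem:scaling}
Let $\omega$ be a state and $\{\pi_i,\omega_i\}$ an ensemble. Let $\chi(r)$ be the Holevo quantity of the ensemble that assigns probability $1-r$ to $\omega$ and $r\pi_i$ to $\omega_i$. On $(0,1)$, the function $\chi(r)/r$ is non-increasing and the function $\chi(r)/(r\log(1/r))$ is non-decreasing.
\end{lem}
\begin{proof}
The function $\chi$ is continuous and concave on $[0,1]$, with $\chi(0)=0$ and $\chi(1)\ge0$. This gives the first claim.

Put $\bar\omega\coloneqq\sum_i\pi_i\omega_i$ and $O\coloneqq\bar\omega-\omega$, and work on the support of $\omega+\bar\omega$. The resolvent formula for the second derivative of the entropy gives, after rescaling the integration variable by $r$,
\begin{equation}
-r\chi''(r)=\frac1{\ln2}\int_0^\infty\Tr\big[O(\Sigma_r+u)^{-1}O(\Sigma_r+u)^{-1}\big]\,du,\qquad\Sigma_r\coloneqq\frac{1-r}r\omega+\bar\omega.
\end{equation}
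The operator $\Sigma_r$ is non-increasing in $r$, so its resolvents are non-decreasing. For Hermitian $O$, the expression $\Tr(OROR)$ is monotone in $R\ge0$. Hence $-r\chi''(r)$ is non-decreasing.

Fix $r_0\in(0,1)$ and choose $b$ so that $f(r)\coloneqq\chi(r)-br\log(1/r)$ vanishes at $r_0$. Then $rf''(r)=r\chi''(r)+b/\ln2$ is non-increasing. So $f$ is convex on $[0,r_1]$ and concave on $[r_1,1]$ for some $r_1\in[0,1]$, and $f(0)=f(r_0)=0\le f(1)$. If $r_0\le r_1$, convexity gives $f\le0$ on $[0,r_0]$. If $r_0>r_1$, concavity gives $f\le0$ on $[r_1,r_0]$, and convexity then gives $f\le0$ on $[0,r_1]$. In both cases $\chi(r)\le br\log(1/r)$ for $r\le r_0$, which is the second claim.
\end{proof}

\end{document}
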